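# Asymptotically Sharp Tracking Limits for Planar Aircraft Dynamics with Bounded Pitch Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a planar aircraft with steady aerodynamics can follow a reference velocity when its pitch rate is bounded by $\Omega$. There is no wind, the thrust is unconstrained, the reference is known in advance, and the error is measured in the maximum norm of the body frame. For all $C^2$ aerodynamic coefficients and all $C^2$ references on a finite horizon, the least peak error is $(K+o(1))/\Omega$ as $\Omega\to\infty$. The constant $K$ is given by a minimax formula that involves only the lateral force along the reference.

We apply the formula to the uniformly accelerated level transition of a symmetric airfoil with axial thrust. Suppose that stall creates a single fold with unimodal lobes and that the final speed is large enough. Then one pitch-down, timed by an equal-area rule, uses bounded thrust and is asymptotically optimal within a factor $1+\ell/2$, where $\ell$ is the width of the wider lobe in radians.

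We then show that Pucci's spherical equivalency is exactly the condition for $K$ to vanish on all references, the initial state being free. Every other model has arbitrarily slow periodic references that cannot be tracked asymptotically with bounded pitch rate. Over references of bounded speed and unrestricted acceleration, we determine the worst value of $K$ exactly for bisymmetric shapes, and within a factor two for symmetric shapes with axial thrust.

## I. Introduction

An aircraft that takes off on its thrust and cruises on its wing has to fly on both sides of the stall region. Between the two regimes, the orientation that balances the forces may depend discontinuously on the commanded velocity. This paper computes the tracking error that such discontinuities impose.

When the external force does not depend on the orientation, velocity control amounts to aligning the thrust with a known vector [2]. Pucci [1] examined how much of this picture survives in longitudinal flight with general lift and drag. He proved that equilibrium orientations exist under symmetry assumptions (see also [4]), and he characterized the models that a change of thrust variable reduces to the orientation-independent case. This reduction, called *spherical equivalency*, also applies to a class of axisymmetric bodies in three dimensions [3]. For general models, the controller of [1] is local and requires a continuous, nondegenerate equilibrium orientation.

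That requirement can fail on an ordinary maneuver. For the NACA 0021 airfoil, the equilibrium angle of attack jumps during a slow transition at constant height, which rules out perfect tracking [1, Sec. IV]. Folk [5] found the same obstruction for a biplane tail-sitter and tried to bypass it by redesigning the reference. Other works optimize transitions numerically [6], or plan trajectories subject to singularity-avoidance constraints [7]. They do not bound from below the error on a prescribed reference.

In nonlinear control at large, singular points of an inversion are handled by switching [8] or, recently, by continuation [9]. Oscillating inputs allow underactuated systems to approximate infeasible trajectories [10], [11], and the order of the approximation cost has been studied for driftless systems [12]. Exact performance limits are known in the $L^2$ norm for a class of systems with unstable zero dynamics [13]. We are not aware of an earlier lower bound, or an optimal constant, for the error caused by a jump of the equilibrium orientation.

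We give both for the model of [1], with a bound $\Omega$ on the pitch rate. The lower bound holds for all inputs, so it covers every feedback law. It is matched as $\Omega\to\infty$ by inputs that use the whole reference and unconstrained thrust. The resulting formula quantifies the impossibility observed in [1]. It also shows that spherical equivalency cannot be weakened: every model outside that class incurs an error of order $1/\Omega$ on some arbitrarily slow references.

Section II recalls the model and states the problem. Section III gives the formula for the least error, and Section IV applies it to the transition maneuver. Section V relates it to spherical equivalency. Proofs are collected in the Appendix.

## II. Background

### A. Notation

- $\{e_1,e_2\}$ is the canonical basis of $\mathbb R^2$, with $e_1$ pointing downwards.
- $R(\theta)$ is the rotation by $\theta$, $S=R(\pi/2)$, and $u(\theta)=(\cos\theta,\sin\theta)$.
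- Angles are real numbers, and functions of an angle are $2\pi$-periodic. A *first harmonic* is a function $X\cdot u(\cdot)$ with $X\in\mathbb R^2$.
- $|\cdot|$ is the Euclidean norm, or the length of an interval. $\|\cdot\|$ is the maximum norm of a vector or of a function.
- Physical units are fixed once and for all.

### B. Equations of motion

As in [1], the velocity $v\in\mathbb R^2$ and the orientation $\theta$ obey
$$m\dot v=mge_1+F_a(v,\theta)-TR(\theta)e_1,\qquad \dot\theta=\omega. \tag{1}$$
The inputs are the thrust $T\in\mathbb R$ and the pitch rate $\omega$. A *motion* is a solution of (1) with measurable, locally bounded inputs.

### C. Aerodynamic forces

In still air,
$$F_a=k_a|v|\,[c_L(\alpha)Sv-c_D(\alpha)v],\qquad \alpha=\theta-\gamma+\pi-\delta .$$
Here $k_a>0$, $\gamma=\arg v$, and $\delta$ is the constant angle between the zero-lift direction and the thrust. Throughout, $c_L$ and $c_D$ are of class $C^2$. Then $F_a$ is of class $C^1$, also at $v=0$.

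The force normal to the thrust axis equals $-k_a|v|^2n(\alpha)$, where
$$n(\alpha):=c_L(\alpha)\cos(\alpha+\delta)+c_D(\alpha)\sin(\alpha+\delta).$$
A symmetric shape has $c_L$ odd and $c_D$ even, so $n$ is odd when $\delta=0$. A bisymmetric shape has $\pi$-periodic coefficients, so $n(\alpha+\pi)=-n(\alpha)$ for every $\delta$.

The condition for spherical equivalency in [1, Lemma 2] is
$$(c_D''-2c_L')\sin(\alpha+\delta)+(c_L''+2c_D')\cos(\alpha+\delta)\equiv0. \tag{2}$$
Its left side is $n''+n$. Thus (2) says that $n$ is a first harmonic.

### D. Problem statement and preliminary definitions

A *reference* is a $C^2$ function $v_r:[0,t_f]\to\mathbb R^2$. The body-frame error $\tilde v=R(\theta)^T(v-v_r)$ satisfies
$$\dot{\tilde v}_1=\omega\tilde v_2+\Phi_1-T/m,\qquad \dot{\tilde v}_2=-\omega\tilde v_1+\Phi_2, \tag{3}$$
where $\Phi(t,\theta,\tilde v):=R^T[ge_1-\dot v_r+F_a(v_r+R\tilde v,\theta)/m]$. The *lateral force* per unit mass along the reference is
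$$f_t(\theta):=\Phi_2(t,\theta,0)=(ge_1-\dot v_r)\cdot R(\theta)e_2-q\,n(\alpha), \tag{4}$$
with $q=k_a|v_r|^2/m$ and $\alpha$ evaluated at $v_r(t)$. Its zeros are the equilibrium orientations of [1].

Set $J:=\max|\partial_tf_t(\theta)|$, and fix $L$ such that
$$|\Phi_2(t,\theta,\tilde v)-f_t(\theta)|\le L\|\tilde v\|\qquad\text{whenever }\|\tilde v\|\le1 .$$

**Definition 1.** The *peak error* of a motion is $\max_t\|\tilde v(t)\|$. For $\Omega>0$, $E(\Omega)$ is its infimum over all motions with $|\omega|\le\Omega$ and any initial state. If $f_0(\theta_0)=0$, then $E(\Omega,\theta_0)$ is the same infimum under the conditions $\theta(0)=\theta_0$ and $\tilde v(0)=0$.

The least Euclidean peak error lies between $E$ and $\sqrt2E$. Our objective is to determine $E$ for large $\Omega$.

## III. The least tracking error

Suppose that the error is kept below $r/\Omega$. In (3), the term $\omega\tilde v_1$ can then cancel a lateral force of size at most $r$. Any excess accumulates in $\tilde v_2$, whose range has length $2r/\Omega$, and turning through an angle $d\theta$ takes a time of at least $d\theta/\Omega$. This motivates the next definition.

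**Definition 2.** Let $\varphi$ be continuous and $2\pi$-periodic, and let $r\ge0$. A compact interval $I$ is an *$r$-barrier* of $\varphi$ if
$$|\varphi|>r\ \text{ on }I,\qquad \int_I(|\varphi|-r)>2r .$$
Its *sign* is the sign of $\varphi$ on $I$. The *height* of $\varphi$ is
$$h[\varphi](\theta):=\sup_{I\ni\theta}\ \min\Big\{\min_I|\varphi|,\ \frac1{2+|I|}\int_I|\varphi|\Big\},$$
where $I$ ranges over compact intervals. The *signed height* is $H[\varphi]:=\operatorname{sign}(\varphi)\,h[\varphi]$.

**Lemma 1.** *The following properties hold.*

i) *$h[\varphi](\theta)>r$ if and only if $\theta$ lies in an $r$-barrier. Equivalently, $\theta$ lies in a component $C$ of $\{|\varphi|>r\}$ with $\int_C(|\varphi|-r)>2r$.*

ii) *$0\le h[\varphi]\le|\varphi|$, and $h[\varphi]$ has the same zeros as $\varphi$. Also $h[\lambda\varphi]=|\lambda|h[\varphi]$, and $h$ commutes with shifts and reflections of the angle.*

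iii) *The maps $h$ and $H$ are $1$-Lipschitz for the maximum norm, and $h[\varphi]$ and $H[\varphi]$ are continuous.*

iv) *An $r$-barrier $I$ of $\varphi$ with sign $\sigma$ is an $r$-barrier of every $\psi$ such that $\sigma\psi\ge\sigma\varphi$ on $I$.*

Now define
$$K:=\inf_{\vartheta\in C([0,t_f],\mathbb R)}\ \max_{t}\ h[f_t](\vartheta(t)). \tag{5}$$
Let $K(\theta_0)$ be the same infimum with $\vartheta(0)=\theta_0$. Formula (5) makes sense for any continuous family $(f_t)$. It is invariant under reparametrizations of time, and it is $1$-Lipschitz under uniform perturbations of the family.

**Theorem 1.** *Consider any aerodynamic model and any reference as in Section II.*

i) *Every motion with $|\omega|\le\Omega$ and peak error $\varepsilon\le1$ satisfies*
$$K\le(\Omega+L)\varepsilon+\frac{2\varepsilon}{\tau}+J\tau\qquad\forall\tau\in(0,t_f]. \tag{6}$$

ii) *One has*
$$\lim_{\Omega\to\infty}\Omega E(\Omega)=K .$$

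*If $f_0(\theta_0)=0$, both items hold with $K(\theta_0)$ and $E(\Omega,\theta_0)$ for the motions that start at $\theta_0$ with zero error.*

Perfect tracking requires a continuous curve inside the zero set of $f$. Theorem 1 extends this criterion: the least error is governed by the lowest pass through the height function. It needs no symmetry and no nondegeneracy, and equilibrium orientations need not exist.

Inequality (6) holds at every $\Omega$, and it remains true under additional limits on thrust or torque. The inputs that prove item ii) oscillate, in the spirit of [10], [11], and may use large thrusts of both signs. In the next section a simple maneuver with bounded thrust comes close to the same limit.

## IV. A case study: the constant-height transition

Consider a symmetric shape with $\delta=0$ and $n>0$ on $(0,\pi)$. Take the reference $v_r(t)=\nu te_2$, with $\nu>0$, studied in [1, Sec. IV]. We use $\alpha=\theta+\pi/2$ as the orientation variable. Then
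$$f_t(\alpha)=g\cos\alpha-\nu\sin\alpha-q(t)n(\alpha),\qquad q(t)=k_a\nu^2t^2/m. \tag{7}$$
The vehicle starts with zero error at the upright equilibrium $\alpha_0=\arctan(g/\nu)$.

### A. The exact constant

**Theorem 2.** *In the above setting, let*
$$M:=\sup_{t\ge0}\ \max_{0\le a\le b\le\pi}\ \min\{-H[f_t](a),\ H[f_t](b)\}.$$
*Then $K(\alpha_0)\le M$ for every $t_f$, with equality for all sufficiently large $t_f$. For those horizons, $\Omega E(\Omega,\alpha_0)\to M$.*

The optimization over curves has disappeared from this formula. The constant $M$ is positive exactly when, at some speed, the lateral force is negative at one angle of $[0,\pi]$ and positive at a larger one.

### B. An equal-area rule

On $(0,\alpha_0]$, write $f_t=n\,(Q-q(t))$ with
$$Q(\alpha):=\frac{g\cos\alpha-\nu\sin\alpha}{n(\alpha)} .$$

**Assumption 1 (Single fold).** $Q'$ has exactly two zeros in $(0,\alpha_0)$ and is positive between them.

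This is the S-shaped pattern reported in [1] for the NACA 0021 airfoil in steady flight. Since $Q(0^+)=+\infty$ and $Q(\alpha_0)=0$, the function $Q$ has a local minimum $q_->0$ followed by a local maximum $q_+$.

For $q_-<q(t)<q_+$ there are three equilibria $\alpha_1<\alpha_2<\alpha_3$. The function $f_t$ has a negative lobe on $(\alpha_1,\alpha_2)$ and a positive lobe on $(\alpha_2,\alpha_3)$. As $q$ grows, the area of the first increases from zero and the area of the second decreases to zero. So there is a unique time $t_*$ at which
$$-\int_{\alpha_1}^{\alpha_2}f_{t_*}=\int_{\alpha_2}^{\alpha_3}f_{t_*}=:A. \tag{8}$$
This has the form of Maxwell's equal-area construction in thermodynamics. Let $\ell$ be the width of the wider lobe at $t_*$.

**Proposition 1.** *Suppose that Assumption 1 holds and that $t_f>t_*$.*

i) *For large $\Omega$ there is a motion with $|\omega|\le\Omega$ that starts at $\alpha_0$ with zero error, pitches down once at full rate at time $t_*$, and satisfies*
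$$\max_t|v-v_r|\le\frac{A}{2\Omega}+O(\Omega^{-2}),\qquad \Big|\frac Tm-\Phi_1(t,\theta,0)\Big|\le\frac A2+O(\Omega^{-1}).$$

ii) *If $|f_{t_*}|$ is unimodal on each of the two lobes, then*
$$\frac A{2+\ell}\le M\le\frac A2 .$$

Under the hypotheses of item ii), and for a large enough final speed, this maneuver is asymptotically optimal within the factor $1+\ell/2$. The comparison is with all inputs, and it holds in the Euclidean norm too. For lobes no wider than $10^\circ$, the factor is below $1.09$. Note that the maneuver leaves the high-incidence equilibrium strictly before that equilibrium disappears.

## V. Tracking limits and spherical equivalency

Section IV concerned one reference. We now let the reference vary and ask two questions. Which models avoid an error of order $1/\Omega$ on all references? For the other models, how large can the constant be?

### A. Necessity of spherical equivalency

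**Theorem 3.**

i) *If (2) holds, then $K=0$ for every reference.*

ii) *If (2) fails, there are a smooth $1$-periodic curve $w:\mathbb R\to\mathbb R^2\setminus\{0\}$ and constants $c,\mu_0>0$ with the following property. For $0<\mu\le\mu_0$, the reference $v_r(t)=w(\mu t)$ has $K\ge c$ on $[0,1/\mu]$. Moreover, for every $\Omega>0$, every motion on $[0,\infty)$ with $|\omega|\le\Omega$ satisfies*
$$\max_{k/\mu\le t\le(k+1)/\mu}\|\tilde v(t)\|\ge\frac c{1+\Omega},\qquad k=0,1,2,\dots$$

No symmetry is assumed, and $c$ does not depend on $\mu$. Slowing the maneuver down therefore does not remove the error. In particular, the hypothesis of a continuous equilibrium orientation in [1, Prop. 2] cannot be replaced by slowness of the reference for any model that violates (2).

### B. The worst-case constant

Let $K^*(V)$ be the supremum of $K$ over all horizons and all references with $|v_r|\le V$. No bound is placed on their derivatives. Set
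$$q_V:=k_aV^2/m,\qquad \varphi_X(\alpha):=X\cdot u(\alpha)-n(\alpha).$$

**Theorem 4.**

i) *Suppose that $n(\alpha+\pi)=-n(\alpha)$, as for a bisymmetric shape with any $\delta$. Then*
$$K^*(V)=q_V\kappa,\qquad \kappa:=\min_{X\in\mathbb R^2}\|h[\varphi_X]\| .$$

ii) *Suppose that $n$ is odd, as for a symmetric shape with $\delta=0$. Then*
$$\tfrac12q_V\kappa_s\le K^*(V)\le q_V\kappa_s,\qquad \kappa_s:=\min_{X\in\mathbb Re_2}\|h[\varphi_X]\| .$$

The numbers $\kappa$ and $\kappa_s$ measure how far the model is from spherical equivalency, and each vanishes exactly when (2) holds. The proof of item i) adapts the sign-alternation argument of Chebyshev approximation and of the Sturm–Hurwitz theorem.

**Example.** Take $\delta=0$, $c_1>0$, and perturb the drag of the spherically equivalent model of [1, Prop. 1]:
$$c_L=c_1\sin2\alpha,\qquad c_D=c_0+2c_1\sin^2\alpha+\beta(1+2\cos2\alpha),\qquad 0<\beta<c_0 .$$
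Then $n=(c_0+2c_1)\sin\alpha+\beta\sin3\alpha$. Every closed interval of length $\pi$ contains a full lobe of $\sin3\alpha$ of each sign. By Lemma 1 iv), adding a first harmonic cannot lower its maximal height.

The area of one lobe of $\sin 3\alpha$ above the level $\cos x$ is $\frac23(\sin x-x\cos x)$. Equating it with $2\cos x$ gives
$$K^*(V)=\beta q_V\cos x_0\approx0.224\,\beta q_V,$$
where $x_0\in(0,\pi/2)$ solves $\tan x_0=3+x_0$.

## VI. Conclusions

For the longitudinal model of [1] in still air, formula (5) gives the least peak velocity error to first order in $1/\Omega$. It leads to an equal-area rule for crossing a single stall fold. It also identifies the spherically equivalent models as the only ones whose error is $o(1/\Omega)$ on every reference.

The upper bounds use advance knowledge of the reference and, except in Proposition 1, unconstrained thrust. We have not determined the exact constants for causal controllers or for prescribed thrust limits, nor closed the factor two in Theorem 4 ii). Finally, the results concern the steady aerodynamic model, which omits the unsteady effects of fast pitching.

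## Appendix

### Proof of Lemma 1

The minimum in the definition of $h$ exceeds $r$ exactly when $I$ is an $r$-barrier. Exhausting a component of $\{|\varphi|>r\}$ by compact intervals completes the proof of i). Items ii) and iv) follow from the definitions.

For fixed $I$, both terms in the minimum are $1$-Lipschitz in $\varphi$, and hence so is $h$. This proves the bound for $H$ at points where $\varphi$ and $\psi$ have the same sign. At the other points,
$$|H[\varphi]-H[\psi]|\le|\varphi|+|\psi|=|\varphi-\psi| .$$
Applying these bounds to $\varphi$ and its shifts gives continuity. ∎

### Proof of Theorem 1

*Item i).* Put $r=(\Omega+L)\varepsilon$ and $\rho=r+2\varepsilon/\tau+J\tau$. By (3),
$$|\dot{\tilde v}_2(t)-f_t(\theta(t))|\le r\quad\text{almost everywhere}. \tag{9}$$
The closed set
$$Z=\{t:\ |f_t(\theta(t))|\le r+2\varepsilon/\tau\}$$
meets every closed subinterval of $[0,t_f]$ of length $\tau$. Otherwise $f_t(\theta(t))$ would keep its sign on that subinterval, and $\tilde v_2$ would change by more than $2\varepsilon$. So $Z$ is nonempty and its gaps have length at most $\tau$.

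Define a continuous function $\vartheta$ equal to $\theta$ on $Z$, affine on each gap between two points of $Z$, and constant on an initial or final gap. For $t$ in $Z$ or in an initial or final gap,
$$h[f_t](\vartheta(t))\le|f_t(\vartheta(t))|\le\rho .$$

Now let $t$ lie in a gap $(a,b)$ with $a,b\in Z$. Suppose that a $\rho$-barrier $I$ of $f_t$, with sign $\sigma$, contains $\vartheta(t)$. Since $|f_t|\le\rho$ at $\theta(a)$ and at $\theta(b)$, the interval $I$ lies strictly between these two angles. Hence there is a subinterval $[a',b']\subset[a,b]$ that $\theta$ maps onto $I$. On it, (9) gives
$$\sigma\dot{\tilde v}_2(s)\ge|f_t(\theta(s))|-J\tau-r\ge|f_t(\theta(s))|-\rho>0 .$$
Using $|\dot\theta|\le\Omega$, we obtain
$$2\varepsilon\ge\int_{a'}^{b'}\big(|f_t(\theta(s))|-\rho\big)ds\ge\frac1\Omega\int_I(|f_t|-\rho)>\frac{2\rho}\Omega\ge2\varepsilon,$$
a contradiction. Thus $h[f_t](\vartheta(t))\le\rho$ for all $t$, which proves (6). If $\theta(0)=\theta_0$ is a zero of $f_0$, then $0\in Z$ and $\vartheta(0)=\theta_0$.

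*Item ii).* Apply (6) along a sequence of motions with $\Omega\to\infty$ and $\Omega\varepsilon$ bounded, and then let $\tau\to0$. This gives $\liminf\Omega E(\Omega)\ge K$.

For the converse, fix $r>K$ and $\eta>0$, and now put $\rho=r+\eta$. Choose a continuous $\vartheta$ with $h[f_t](\vartheta(t))\le r$ for all $t$.

*Step 1: resting angles.* Take a grid $0=t_0<\dots<t_N=t_f$ with $J(t_{k+1}-t_k)\le\eta$. If $|f_{t_k}(\vartheta(t_k))|\le r$, set $\theta_k=\vartheta(t_k)$. Otherwise let $\theta_k$ be an endpoint of the component of $\{|f_{t_k}|>r\}$ containing $\vartheta(t_k)$. This component is bounded. Indeed, an unbounded one would equal $\mathbb R$ by periodicity, and Lemma 1 i) would give a height above $r$.

By Lemma 1 i), $h[f_{t_k}]\le r$ on the segment from $\theta_k$ to $\vartheta(t_k)$. The segment from $\theta_{k-1}$ to $\theta_k$ is covered by two such segments and by $\vartheta([t_{k-1},t_k])$. Lemma 1 iii) therefore gives $h[f_{t_k}]\le\rho$ on it. Also $|f_{t_k}|\le\rho$ at its endpoints.

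*Step 2: passages.* Fix $1\le k<N$ and write $\varphi=f_{t_k}$. We construct a Lipschitz curve $(\Theta,Y)$ of finite duration $s_k$, from $(\theta_{k-1},0)$ to $(\theta_k,0)$, with
$$|\Theta'|\le1,\qquad |Y|\le\rho,\qquad |Y'-\varphi(\Theta)|\le\rho+\eta .$$
By uniform continuity, only finitely many components of $\{|\varphi|>\rho\}$ between $\theta_{k-1}$ and $\theta_k$ contain a point where $|\varphi|\ge\rho+\eta$. Outside these components, move $\Theta$ at unit speed with $Y=0$.

Let $C$ be one of them, with sign $\sigma$. By Step 1, $B:=\int_C(|\varphi|-\rho)\le2\rho$. Cross $C$ in three stages:

1. Stop at its entrance and move $Y$ to $-\sigma B/2$ at speed $\eta$.
2. Traverse $C$ at unit speed with $Y'=\varphi(\Theta)-\sigma\rho$. This brings $Y$ monotonically to $\sigma B/2$.
3. Stop at its exit and return $Y$ to zero at speed $\eta$.

The required bounds hold because $|\varphi|=\rho$ at the endpoints of $C$.

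For large $\Omega$, define on $[t_k,t_k+s_k/\Omega]$
$$\bar\theta(t)=\Theta(\Omega(t-t_k)),\qquad \bar y(t)=\Omega^{-1}Y(\Omega(t-t_k)).$$
Set $(\bar\theta,\bar y)=(\theta_k,0)$ on the rest of $[t_k,t_{k+1}]$, and $(\bar\theta,\bar y)=(\theta_0,0)$ on $[0,t_1]$. Then
$$|\dot{\bar\theta}|\le\Omega,\qquad |\bar y|\le\rho/\Omega,\qquad |\dot{\bar y}-f_t(\bar\theta)|\le\rho+2\eta. \tag{10}$$

*Step 3: realization.* Put $b=\rho+3\eta$, and take $\Omega$ so large that $b/\Omega\le1$ and $Lb/\Omega\le\eta$. Consider the auxiliary system
$$\dot\theta=\omega,\qquad \dot y=-\omega x+\Phi_2(t,\theta,(x,y)),$$
with inputs $|\omega|\le\Omega$ and $|x|\le b/\Omega$. At the state $(\bar\theta,\bar y)$, fix either value $\omega=\pm\Omega$. By the intermediate value theorem in $x$, the velocity $\dot y$ takes every value within $\rho+2\eta$ of $f_t(\bar\theta)$. By (10), the curve $(\bar\theta,\bar y)$ thus solves the system whose velocity sets are replaced by their convex hulls.

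We use the Filippov–Ważewski relaxation theorem [14, Ch. 2]. It applies to control systems with a compact input set and a continuous right side that is locally Lipschitz in the state, uniformly in time and input. It states that every solution of the convexified system on a compact interval is a uniform limit of ordinary solutions with the same initial state.

We obtain measurable inputs $(\omega,x)$ for which $\max|y|<b/\Omega$. By Gronwall's inequality, this strict bound survives a small $L^1$ perturbation of $x$. We may therefore take $x$ smooth, with $x(0)=0$ and $|x|\le b/\Omega$. The thrust
$$T=m(\omega y+\Phi_1-\dot x)$$
then produces a solution of (3) with $\tilde v=(x,y)$ and $\tilde v(0)=0$.

Hence $\limsup\Omega E(\Omega)\le r+4\eta$, and we let $r\to K$ and $\eta\to0$. If $\vartheta(0)$ is a prescribed zero of $f_0$, Step 1 selects it as the initial orientation. ∎

### A separation lemma

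**Lemma 2.** *Let $P,N\subset[0,t_f]\times\mathbb R$ be compact, with nonempty sections satisfying $\max P_t<\min N_t$ for all $t$. There is a continuous $\vartheta$ with $\max P_t<\vartheta(t)<\min N_t$ for all $t$. Its initial value can be prescribed anywhere in $(\max P_0,\min N_0)$.*

*Proof.* By compactness, a number that strictly separates the sections at one time does so at nearby times. Combine finitely many such numbers by a partition of unity, in which only the prescribed number has nonzero weight at $t=0$. ∎

### Proof of Theorem 2

*Upper bound.* Taking $a=b=\alpha_0$ and $t=0$ shows that $M\ge0$. Let $r>M$. Inside $[0,t_f]\times[0,\pi]$, put
$$P=\{H[f_t](\alpha)\ge r\}\cup\{\alpha=0\},\qquad N=\{H[f_t](\alpha)\le-r\}\cup\{\alpha=\pi\}.$$
These sets are compact. The definition of $M$, together with $f_t(0)=g$ and $f_t(\pi)=-g$, gives $\max P_t<\min N_t$. The angle $\alpha_0$ separates the sections at $t=0$. Lemma 2 yields $K(\alpha_0)\le r$.

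*Lower bound.* Assume that $M>0$. By (7), $f_t<0$ on $[\pi/2,\pi]$. If $0\le a\le b\le\pi$ and $f_t(a)<0<f_t(b)$, the positive lobe containing $b$ therefore lies in $(a,\pi/2)$. Consequently
$$H[f_t](b)\le\frac12\int_0^{\pi/2}\max(f_t,0),$$
and the right side tends to zero as $t\to\infty$. So the supremum defining $M$ is attained at some $(t_1,a,b)$, with $0<a<b<\alpha_0$.

Let $0<r<M$. At time $t_1$, the angle $a$ lies in a negative $r$-barrier $I^-\subset(0,b)$, and $b$ lies in a positive $r$-barrier $I^+\subset(a,\pi/2)$. On $[0,\pi]$, $f_t$ is nonincreasing in $t$. By Lemma 1 iv), $I^+$ is a barrier for all $t\le t_1$, and $I^-$ is a barrier for all $t\ge t_1$. Moreover $\pi-I^+$ is a barrier at all times, because
$$f_t(\pi-\alpha)\le-g\cos\alpha\le-f_{t_1}(\alpha)\qquad(\alpha\in I^+).$$

A continuous curve that starts at $\alpha_0$ and has height at most $r$ must therefore stay in $(b,\pi-b)$ until $t_1$, and in $(a,\pi-b)$ afterwards. But $f_t\to-\infty$ uniformly on $[a,\pi-b]$, so this interval is an $M$-barrier for all large $t$. No such curve exists once $t_f$ exceeds a threshold independent of $r$. Hence $K(\alpha_0)\ge M$, and Theorem 1 gives the limit. ∎

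### Proof of Proposition 1

*Item i).* Keep $\tilde v_1\equiv0$ by choosing $T=m(\omega y+\Phi_1)$, where $y=\tilde v_2$. Then
$$\dot y=\Psi(t,\alpha,y),\qquad \dot\alpha=\omega,$$
with $\Psi$ of class $C^1$ and $\Psi(t,\alpha,0)=f_t(\alpha)$.

Let $\alpha^+(t)$, for $t\in[0,t_*]$, be the largest zero of $f_t$ in $(0,\alpha_0]$. Let $\alpha^-(t)$, for $t\in[t_*,t_f]$, be the smallest. Along both branches $\partial_\alpha f_t=nQ'<0$. By the implicit function theorem, for small $y$ and $z$ the equation $\Psi(t,\alpha,y)=z$ has $C^1$ solutions $\alpha=\mathcal A^\pm(t,y,z)$ with $\mathcal A^\pm(t,0,0)=\alpha^\pm(t)$.

On $[0,t_*]$, take
$$y(t)=-\frac A{2\Omega}\Big(\frac t{t_*}\Big)^2,\qquad \alpha(t)=\mathcal A^+(t,y(t),\dot y(t)).$$
This motion starts at $\alpha_0$, has a pitch rate bounded independently of $\Omega$, and ends at $\alpha_3+O(\Omega^{-1})$.

At $t_*$, apply $\omega=-\Omega$ until $\alpha=\mathcal A^-(t,y,-y)$. Over a time $O(\Omega^{-1})$ we have $y=O(\Omega^{-1})$, so this target equals $\alpha_1+O(\Omega^{-1})$ and is reached within such a time. During the sweep, $\dot y=f_{t_*}(\alpha)+O(\Omega^{-1})$, whence
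$$\Omega y=-\frac A2+\int_\alpha^{\alpha_3}f_{t_*}+O(\Omega^{-1}).$$
By (8), the integral belongs to $[0,A]$ for $\alpha\in[\alpha_1,\alpha_3]$. Thus $|y|\le A/(2\Omega)+O(\Omega^{-2})$.

Afterwards keep $\alpha=\mathcal A^-(t,y,-y)$. Then $\dot y=-y$, and the pitch rate is again bounded independently of $\Omega$. The thrust estimate follows from $|\omega y|\le A/2+O(\Omega^{-1})$.

*Item ii).* Let $0<r<A/(2+\ell)$. In each lobe, the set $\{|f_{t_*}|>r\}$ is an interval, and the integral of $|f_{t_*}|-r$ over it is at least $A-r\ell>2r$. Both lobes contain $r$-barriers, so $M\ge r$. The bound $M\le A/2$ follows from item i) and Theorem 2, applied on a long horizon. ∎

### Proof of Theorem 3

*Item i).* If $n$ is a first harmonic, then $f_t(\theta)=G(t)\cdot u(\theta)$ with $G$ continuous. Approximate $G$ uniformly by a curve $\hat G$ that avoids the origin. There is a continuous $\vartheta$ with $\hat G\cdot u(\vartheta)=0$. Along it, $h[f_t]\le|G-\hat G|$, so $K=0$.

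*Item ii).* A *lift* of a plane path $X(s)$ is a continuous function $\alpha(s)$ with $\varphi_{X(s)}(\alpha(s))=0$. We first construct a closed path that has no lift.

Fix the exterior $U$ of a large disc. For $X\in U$, the function $\varphi_X/|X|$ is $C^1$-close to a sinusoid of unit amplitude. It therefore has exactly two zeros per period, both simple, one rising and one falling. We call this the *type* of the zero. Lifts of paths in $U$ keep their type.

*Step 1: three alternating signs.* Since $n''+n\not\equiv0$, there is an interval $[a_1,a_3]$, shorter than $\pi$, on which $n$ is not a first harmonic. Choose $X$ with $\varphi_X(a_1)=\varphi_X(a_3)=0$, and $a_2\in(a_1,a_3)$ with $\varphi_X(a_2)\ne0$. Put
$$\sigma=-\operatorname{sign}\varphi_X(a_2),\qquad d_3=\sigma\,u\big((a_1+a_3)/2\big).$$
Adding a small positive multiple of $d_3$ to $X$ gives a point $X_0$ for which $\varphi_{X_0}$ has the signs $\sigma,-\sigma,\sigma$ at $a_1,a_2,a_3$.

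*Step 2: a loop for each type.* For $i=1,2$, pick $z_i\in(a_i,a_{i+1})$. Choose $d_i$ so that $d_i\cdot u(\alpha)=\pm\sin(\alpha-z_i)$ has the signs of $\varphi_{X_0}$ at $a_i$ and $a_{i+1}$. These two signs persist along the ray $X_0+\lambda d_i$, $\lambda\ge0$. Along the third ray $X_0+\lambda d_3$, the signs at $a_1$ and $a_3$ persist, and for large $\lambda$ there is no zero in $[a_1,a_3]$.

Fix a base point in $U$. For $i=1,2$, let $\Lambda_i$ be a polygonal loop that:

1. goes within $U$ to a far point of ray $i$;
2. follows that ray to $X_0$;
3. follows the third ray to a far point;
4. returns to the base point within $U$.

At the far point of ray $i$, the interval $(a_i,a_{i+1})$ contains a zero whose type is that of the sign change between its endpoints. These types are opposite for $i=1$ and $i=2$.

A lift of $\Lambda_i$ that starts with this type lies, modulo $2\pi$, in $(a_i,a_{i+1})$ along ray $i$. It then remains in $(a_1,a_3)$ along the third ray, which is impossible. So each starting type is excluded by one of the two loops. The argument uses only strict inequalities on compact sets, so it survives a small translation of the loops.

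*Step 3: uniqueness of lifts.* Translate both loops by a common small vector so that:

- (a) at every vertex $X$, all zeros of $\varphi_X$ are simple;
- (b) no edge lies on a line $\{X:X\cdot u(\alpha)=n(\alpha)\}$;
- (c) the loops avoid the origin and all $X$ for which $\varphi_X$ vanishes on an interval.

Almost every translation works. A multiple zero forces $X=n(\alpha)u(\alpha)+n'(\alpha)u'(\alpha)$, and this $C^1$ curve has measure zero. At most two of the lines in (b) are parallel to a given edge. The set in (c) is countable, since $X$ is determined by an interval with rational endpoints on which $\varphi_X$ vanishes.

Consider a lift of an edge $X_1+sd$. By (b), $d\cdot u(\alpha(s))\ne0$, and hence
$$s=-\frac{\varphi_{X_1}(\alpha(s))}{d\cdot u(\alpha(s))}. \tag{11}$$
So the lift is injective, and thus strictly monotone. By (a), two lifts with the same initial value agree near $s=0$, and so they move in the same direction. If they differed at some $s$, one would have reached the other's value at an earlier parameter, contradicting (11). Lifts are therefore determined by their initial values.

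The type not excluded by $\Lambda_1$ thus has at most one lift along $\Lambda_1$, modulo $2\pi$. If that lift exists, append to $\Lambda_1$ the loop that excludes its final type. We obtain a closed polygon with no lift. Parametrize it as a smooth $1$-periodic path $X(s)$, with all derivatives vanishing at the vertices.

*Step 4: the reference.* Since $X(s)\ne0$, there is a smooth $1$-periodic velocity $w(s)\ne0$ defined by
$$X(s)=\frac g{q(s)}\big(\sin(\gamma+\delta),\cos(\gamma+\delta)\big),\qquad q=\frac{k_a|w|^2}m,\quad\gamma=\arg w .$$
We have $ge_1\cdot R(\theta)e_2=g\sin(\alpha+\gamma+\delta)$. Hence the lateral force at the constant velocity $w(s)$ is
$$f^\circ_s(\theta)=q(s)\varphi_{X(s)}(\alpha).$$
Let $K^\circ$ be the value of (5) for this family on $[0,1]$. We claim that $K^\circ>0$.

Otherwise there are continuous functions $\alpha_j$, with $\alpha_j(0)\in[0,2\pi]$, such that $h[\varphi_{X(s)}](\alpha_j(s))\to0$ uniformly. Suppose that they are not equicontinuous. A subsequence then sweeps a fixed interval of angles, modulo $2\pi$, at parameters tending to some $s_*$. By Lemma 1, $\varphi_{X(s_*)}$ vanishes on that interval, contrary to (c). So they are equicontinuous, and the Arzelà–Ascoli theorem yields a lift of $X$. This contradiction proves the claim.

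For $v_r(t)=w(\mu t)$ on one period, (4) gives
$$f_t(\theta)=f^\circ_{\mu t}(\theta)-\mu w'(\mu t)\cdot R(\theta)e_2 .$$
For small $\mu\le1$ we have $K\ge3K^\circ/4$ and $J\le K^\circ/4$, while $L$ can be chosen independently of $\mu$. Inequality (6) with $\tau=1$ shows that the peak error on each period is at least
$$\min\Big\{1,\ \frac{K^\circ}{2(\Omega+L+2)}\Big\}.$$
The statement follows for a small enough $c$. ∎

### Proof of Theorem 4

By Lemma 1,
$$h[\varphi_X](\alpha)\ge|X|\,h[\cos](\alpha-\arg X)-\|n\|. \tag{12}$$
In particular, both minima in the statement exist.

*Upper bounds.* Let $X$ be a minimizer. In either case $\varphi_X$ has two zeros that differ by $\pi$, so it vanishes somewhere in every closed interval of length $\pi$. Given a reference with $|v_r|\le V$, write
$$f_t(\theta)=\psi_t(\theta)+G(t)\cdot u(\theta),\qquad \psi_t(\theta):=q(t)\varphi_X(\alpha),$$
with $G$ continuous. Since (5) is $1$-Lipschitz in the family, it suffices to treat curves $G$ that avoid the origin. Then $G(t)\cdot u(\theta)=\lambda(t)\sin(z(t)-\theta)$, with $\lambda>0$ and $z$ continuous.

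Fix $r'>r>q_V\|h[\varphi_X]\|$, so that $\psi_t$ has no $r$-barrier. Let $C$ be a component of $\{|f_t|>r\}$ that contains an $r$-barrier, and let $\sigma$ be its sign. Two facts restrict its position.

- $C$ is not contained in $\{\sigma\sin(z-\theta)\le0\}$. Otherwise Lemma 1 iv) would give an $r$-barrier of $\psi_t$.
- $C$ contains no closed half-period on which $\sigma\sin(z-\theta)\le0$, because $\psi_t$ has a zero there.

So $C$ meets exactly one of the intervals $(z+k\pi,z+(k+1)\pi)$ on which $\sigma\sin(z-\theta)>0$. Call this integer $k$ the *label* of the points of $C$.

The label is locally constant on the open set $\{(t,\theta):h[f_t](\theta)>r\}$. To see this, choose a barrier whose interior contains both $\theta$ and a point of the labelled interval. It remains such a barrier for nearby $(t,\theta)$.

A component with negative label contains a point below $z$, and one with nonnegative label contains a point above $z$. As they are disjoint intervals, the first lies to the left of the second. By the second fact above, the first also lies below $z+2\pi$, and the second lies above $z-2\pi$.

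In the strip $|\theta-z(t)|\le2\pi$, let $P$ consist of the lower edge and the points of height at least $r'$ with negative label. Let $N$ consist of the upper edge and the other points of height at least $r'$. These sets satisfy the hypotheses of Lemma 2, so $K\le r'$. Both upper bounds follow.

*Reduction of the lower bounds.* Let $X(s)$, $s\in[0,1]$, be a polygonal path with a smooth parametrization, and let $0<V'<V$. There is a smooth function $\xi(s)\in\mathbb R^2$ such that
$$(ge_1-\xi(s))\cdot R(\theta)e_2=q_{V'}\,X(s)\cdot u(\theta+\pi-\delta)\qquad\forall\theta .$$
On $[0,\mu]$, define a reference by $v_r(0)=V'e_1$ and $\dot v_r(t)=\xi(t/\mu)$. As $\mu\to0$, it eventually satisfies $|v_r|\le V$, and $f_{\mu s}(\theta)$ tends uniformly to $q_{V'}\varphi_{X(s)}(\theta+\pi-\delta)$.

Call a continuous function $\alpha(s)$ an *$r$-curve* if $h[\varphi_{X(s)}](\alpha(s))\le r$ for all $s$. Letting $\mu\to0$ and then $V'\to V$, we see that $K^*(V)\ge q_Vr$ whenever some polygonal path has no $r$-curve.

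We shall use one consequence of (12). When $|X|$ is large, an $r$-curve is as close as we please to a zero of $X\cdot u$. Along a path that stays far from the origin, it therefore keeps a rising or falling type.

*Lower bound in item i).* Let $0<r<\kappa$, and set
$$\chi_X=\operatorname{sign}(\varphi_X)\max(h[\varphi_X]-r,0),\qquad W(X)=\int_0^{2\pi}\chi_X\,u .$$
Each $\chi_X$ is continuous, is not identically zero, and changes sign under a shift by $\pi$. The field $W$ is continuous. Since $\|\chi_X-H[X\cdot u]\|\le r+\|n\|$,
$$X\cdot W(X)=|X|^2\int_0^{2\pi}H[\cos]\cos\ +\ O(|X|),$$
which is positive for large $|X|$. By Brouwer's theorem, $W(X_0)=0$ for some $X_0$.

Let $z$ be a zero of $\varphi_{X_0}$. On $(z,z+\pi)$, the function $\chi_{X_0}$ is not identically zero and is orthogonal to all first harmonics. It must take alternating signs at three points. Otherwise $\chi_{X_0}(\alpha)\sin(\alpha-z')$ would have one sign for some $z'\in[z,z+\pi]$, contradicting orthogonality. Hence $\varphi_{X_0}$ has three $r$-barriers $I_1<I_2<I_3$ of alternating signs inside $(z,z+\pi)$.

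For $i=1,2$, let $\Gamma_i$ be the open gap between $I_i$ and $I_{i+1}$, and pick $z_i\in\Gamma_i$. Choose $d_i$ so that $d_i\cdot u(\alpha)=\pm\sin(\alpha-z_i)$ agrees in sign with both barriers. They and their shifts by multiples of $\pi$ remain barriers along the ray $X_0+\lambda d_i$.

At a far point of this ray, an $r$-curve is close to $z_i+\pi\mathbb Z$. It thus lies in $\Gamma_i+\pi\mathbb Z$ along the whole ray. The sets $\Gamma_1+\pi\mathbb Z$ and $\Gamma_2+\pi\mathbb Z$ are disjoint. So the path that reaches $X_0$ along the first ray and leaves along the second has no $r$-curve.

*Lower bound in item ii).* Let $0<r<\kappa_s/2$. For $X=xe_2$, the quantity
$$\max_{[0,\pi]}H[\varphi_X]+\min_{[0,\pi]}H[\varphi_X]$$
is continuous in $x$ and tends to $\pm\infty$ as $x\to\pm\infty$. It vanishes at some $X_0$. The odd function $\varphi=\varphi_{X_0}$ then has two $2r$-barriers of opposite signs inside $(0,\pi)$.

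Cut each of them at a point that halves the integral of $|\varphi|-2r$. Each half is an $r$-barrier, and this remains true if the cut is moved slightly. Call the cuts $a<b$, chosen with $a+b\ne\pi$.

The rest of the argument concerns only the family obtained by adding first harmonics to $\varphi$. We may therefore replace $\varphi(\alpha)$ by $\pm\varphi(\alpha)$ or $\pm\varphi(\pi-\alpha)$, and assume that $a+b<\pi$ and $\varphi(a)>0$. The signs of $\varphi$ at $-b,-a,a,b$ are then $+,-,+,-$.

Suppose that a first harmonic has the sign of $\varphi$ at one of these four points. The $2r$-barrier around that point is shorter than $\pi$, so the harmonic keeps this sign on at least one of its halves. The point therefore stays in an $r$-barrier when any positive multiple of the harmonic is added to $\varphi$. We say that the point is *blocked*.

Choose $\zeta$ with $a<\zeta<\min(b,\pi-b)$, and consider three rays issued from $X_0$. In the table, angles are taken modulo $2\pi$.

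| Ray | Added harmonic | Blocked points | Its falling zero | Its rising zero |
|---|---|---|---|---|
| $D_0$ | $\sin\alpha$ | $-a,\ a$ | $\pi$ | $0\in(-a,a)$ |
| $D_1$ | $-\sin(\alpha+\zeta)$ | $-b,\ -a,\ b$ | $-\zeta\in(-b,-a)$ | $\pi-\zeta\in(b,2\pi-b)$ |
| $D_2$ | $-\sin(\alpha-\zeta)$ | $-b,\ a,\ b$ | $\zeta\in(a,b)$ | $\pi+\zeta\in(b,2\pi-b)$ |

An $r$-curve cannot cross a blocked point, and it is near one of the two listed zeros at the far end of the ray. So along $D_1$ it lies in $(-b,-a)\cup(b,2\pi-b)$. Along $D_2$ it lies in $(a,b)\cup(b,2\pi-b)$.

Take the path that comes in along $D_2$, goes out along $D_1$, moves to the far end of $D_0$ while staying far from the origin, comes in along $D_0$, and goes out along $D_1$ again.

At the first passage through $X_0$, an $r$-curve must lie in $(b,2\pi-b)$. It therefore reaches the far end of $D_1$ with rising type, and arrives at the far end of $D_0$ near the angle $0$. At the second passage through $X_0$ it lies in $(-a,a)$, which is incompatible with leaving along $D_1$. This path has no $r$-curve, and the lower bound follows. ∎
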